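# A Short Proof of the Optimality Conditions for Time Optimal Problems with Boundary Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Raymond and Zidani on free terminal time problems for semilinear parabolic equations with unbounded boundary controls. The domain is of class $C^{2+\beta}$, and the state constraint is given by a closed convex set with nonempty interior. The theorem consists of a Pontryagin principle and an equation for the Hamiltonian; two signs in its printed statement have to be corrected. We change the time variable in Duhamel's formula rather than in the differential equation. The result then follows from the classical bounds on the Green function, the implicit function theorem and one separation of convex sets.

**Keywords.** Free terminal time, boundary control, semilinear parabolic equation, state constraints, Pontryagin's principle, Green function.

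## 1 Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded open set with boundary $\Gamma$. Put $Q_T=\Omega\times]0,T[$, $\Sigma_T=\Gamma\times]0,T[$ and $Ay=-\sum_{i,j}\partial_i(a_{ij}(x)\partial_jy)$. The state $y$ and the control $v$ are related by

$$
\frac{\partial y}{\partial t}+Ay+f(\cdot,y)=0\ \text{ in }Q_T,\qquad \frac{\partial y}{\partial n_A}+g(\cdot,y,v)=0\ \text{ on }\Sigma_T,\qquad y(0)=y_0. \tag{1}
$$

Controls are taken in

$$V_{ad}=\{v\in L^\sigma_{loc}([0,\infty[;L^\sigma(\Gamma))\mid v(s,t)\in K_V(s)\text{ a.e.}\},$$

and the state must obey

$$\Phi(t,y(t))\in\mathcal C\subset C(\overline\Omega)\qquad(0\le t\le T). \tag{2}$$

Problem $(\mathcal P)$ is to minimize

$$J(y,v,T)=\int_{Q_T}F(\cdot,y)\,dxdt+\int_{\Sigma_T}G(\cdot,y,v)\,dsdt+\int_\Omega L(\cdot,T,y(T))\,dx$$

over $T>0$ and $v\in V_{ad}$, subject to (1) and (2).

For fixed $T$, Pontryagin's principle is proved in [2, 15]. A free terminal time requires a further condition, on the Hamiltonian. Such conditions were obtained in [9] for autonomous systems and in [16] for distributed controls. For $(\mathcal P)$ the complete result is due to Raymond and Zidani [17, Theorem 2.1], and theirs is the only proof known to us. Dirichlet controls are treated in [1]. The later papers [5, 11] rescale time for problems with distributed controls. They work with strong solutions, which (1) does not have in general.

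The proof in [17] changes time in (1). Differentiating with respect to this change produces a source term in divergence form. To handle it in the uniform norm, the authors combine gradient estimates, obtained from fractional powers of $A$, with Hölder estimates for equations with such sources. They then renorm the space of continuous functions, penalize (2), and apply Ekeland's principle on truncated control sets. Finally they pass to the limit in a sequence of adjoint systems with measure data.

Our starting point is the following observation. Let $k(t-\tau,x,\xi)$ be the kernel in Duhamel's formula, and replace the time $t$ by $t+\rho\theta(t)$. The derivative of the kernel at $\rho=0$ is

$$(\theta(t)-\theta(\tau))\,\partial_tk(t-\tau,x,\xi), \tag{3}$$

and this is *no more singular than $k$*. So the change of time is a $C^1$ perturbation of an integral equation in $C(\overline Q_T)$, and the implicit function theorem applies. No equation with a source in divergence form has to be solved. The multipliers come from one separation argument at the optimal solution, with no penalized problems and no limit of multipliers. The adjoint state is the integral of $k$ against a measure, and the Hamiltonian appears when Fubini's theorem is applied to (3).

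The other ingredients are known. Variation of time and separation of first variations go back to Dubovitskii and Milyutin [7]. Our change of time is that of [16, 17]; for variations of time in Volterra equations, see [6]. Integral equations are a traditional tool in parabolic boundary control [18]. The oscillating controls of Section 5 are a simple form of the diffuse perturbations of [13, 2, 15]. The Hamiltonian functional, and the idea of defining it through higher integrability of $\nabla y$, are taken from [17]. No result of these papers is used in the proof.

The theorem is stated in Section 2. Sections 3 and 4 contain the linear theory, Section 5 the variations, and Section 6 the separation argument.

## 2 Assumptions. Main result

We write $a(y,p)=\int_\Omega\sum_{i,j}a_{ij}\partial_jy\,\partial_ip\,dx$. A prime on an exponent denotes its conjugate, and $\mathcal M$ denotes Radon measures. A solution of (1) is a weak solution in $W(0,T)\cap C(\overline Q_T)$, where

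$$W(0,T)=\{y\in L^2(0,T;H^1(\Omega))\mid \partial_ty\in L^2(0,T;H^1(\Omega)')\}.$$

### 2.1 Assumptions

**(A1)** For some $0<\beta<1$, $\Omega$ is of class $C^{2+\beta}$ and $a_{ij}=a_{ji}\in C^{1+\beta}(\overline\Omega)$. The matrix $(a_{ij})$ is uniformly positive definite. The exponents $q,\sigma$ are finite, with $q>N/2+1$ and $\sigma>N+1$.

**(A2)** The functions $f,F,L$ of $(x,t,y)$ and $g,G$ of $(s,t,y,v)$ are measurable in the space variable. For almost every value of that variable, they and their first derivatives in $t$ and $y$ are continuous in the remaining variables. Put $[f]=|f|+|f'_t|+|f'_y|$, and likewise for the other functions. For every $R>0$ there are $M_1\in L^q(\Omega)$, $M_2\in L^\sigma(\Gamma)$, $M_3\in L^1(\Omega)$, $M_4\in L^1(\Gamma)$ and $c>0$ such that, for $0\le t\le R$ and $|y|\le R$,

$$[f]\le M_1,\qquad [g]\le M_2+c|v|,\qquad [F]+[L]\le M_3,\qquad [G]\le M_4+c|v|^\sigma .$$

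**(A3)** The multimapping $K_V$ is measurable on $\Gamma$, and its values are nonempty closed subsets of $\mathbb R$.

**(A4)** We have $y_0\in C(\overline\Omega)$ and $\Phi\in C^1(\mathbb R\times C(\overline\Omega);C(\overline\Omega))$. The set $\mathcal C$ is closed and convex, and has an interior point.

**Remark 2.1.** These assumptions follow from (A1)–(A10) of [17]. We do not need the conditions $q\sigma+q>qN+2\sigma$ and $\Phi(0,y_0)\in\operatorname{int}\mathcal C$, nor the global lower bounds on $f'_y$ and $g'_y$. Merely continuous initial data, for which [17, Remark 6.1] outlines a modified proof, are included.

### 2.2 Statement of the theorem

Following [17], set $H(s,t,y,v,p,\nu)=\nu G(s,t,y,v)-p\,g(s,t,y,v)$ and

$$\mathcal H(t,y,v,p,\nu)=\int_\Gamma H(s,t,y,v,p,\nu)\,ds+\int_\Omega\big(\nu F(x,t,y)-pf(x,t,y)\big)dx-a(y,p).$$

A bar over a function of the data means evaluation along the optimal solution. For example, $\bar\Phi(t)=\Phi(t,\bar y(t))$ and $\bar L'_t=L'_t(\cdot,\bar T,\bar y(\bar T))$. For $\lambda\in\mathcal M(\overline Q_{\bar T})$, the measures $\bar\Phi_y'^*\lambda$ on $\overline Q_{\bar T}$ and $\bar\Phi_t'^*\lambda$ on $[0,\bar T]$ are the functionals $z\mapsto\langle\lambda,\bar\Phi'_yz\rangle$ and $\theta\mapsto\langle\lambda,\theta\bar\Phi'_t\rangle$. Finally,

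$$\widetilde{\mathcal C}=\{z\in C(\overline Q_{\bar T})\mid z(t)\in\mathcal C\text{ for all }t\}.$$

**Theorem 2.1.** *Assume (A1)–(A4), and let $(\bar y,\bar v,\bar T)$ solve $(\mathcal P)$. There are $\bar\nu\ge0$, $\bar\lambda\in\mathcal M(\overline Q_{\bar T})$, $\bar p\in L^1(0,\bar T;W^{1,1}(\Omega))$ and $\bar q\in BV([0,\bar T])$ such that*

$$(\bar\nu,\bar\lambda)\ne0,\qquad\langle\bar\lambda,z-\bar\Phi\rangle\le0\quad\text{for all }z\in\widetilde{\mathcal C}, \tag{4}$$

$$
\begin{cases}
-\partial_t\bar p+A\bar p+\bar f'_y\bar p=\bar\nu\bar F'_y+[\bar\Phi_y'^*\bar\lambda]|_{Q_{\bar T}},\\[1mm]
\partial\bar p/\partial n_A+\bar g'_y\bar p=\bar\nu\bar G'_y+[\bar\Phi_y'^*\bar\lambda]|_{\Sigma_{\bar T}},\\[1mm]
\bar p(\bar T)=\bar\nu\bar L'_y+[\bar\Phi_y'^*\bar\lambda]|_{\overline\Omega\times\{\bar T\}},
\end{cases} \tag{5}
$$

$$\bar p\in L^{\delta'}(0,\bar T;W^{1,d'}(\Omega))\quad\text{for all }\delta,d>1\text{ with }\frac N{2d}+\frac1\delta<\frac12, \tag{6}$$

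$$
\begin{cases}
d\bar q=-\bar\Phi_t'^*\bar\lambda+\Big[\displaystyle\int_\Gamma(\bar p\bar g'_t-\bar\nu\bar G'_t)\,ds+\int_\Omega(\bar p\bar f'_t-\bar\nu\bar F'_t)\,dx\Big]dt,\\[2mm]
\bar q(\bar T)=\bar\nu\displaystyle\int_\Omega\bar L'_t\,dx,
\end{cases} \tag{7}
$$

$$H(s,t,\bar y,\bar v,\bar p,\bar\nu)=\min_{v\in K_V(s)}H(s,t,\bar y,v,\bar p,\bar\nu)\quad\text{a.e. on }\Sigma_{\bar T}, \tag{8}$$

$$\mathcal H(t,\bar y(t),\bar v(t),\bar p(t),\bar\nu)+\bar q(t)=0\quad\text{a.e. on }]0,\bar T[. \tag{9}$$

*All integrals in (9) converge absolutely for almost every $t$.*

Equation (5) has its usual weak meaning [14]. Its right-hand sides are collected in the measure

$$\langle\mu,\zeta\rangle=\bar\nu\Big(\int_{Q_{\bar T}}\bar F'_y\zeta+\int_{\Sigma_{\bar T}}\bar G'_y\zeta+\int_\Omega\bar L'_y\zeta(\bar T)\Big)+\langle\bar\lambda,\bar\Phi'_y\zeta\rangle. \tag{10}$$

One requires that $\bar f'_y\bar p$ and $\bar g'_y\bar p$ be integrable, and that

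$$\int_{Q_{\bar T}}\bar p\,(\partial_t\zeta+\bar f'_y\zeta)+\int_0^{\bar T}a(\zeta,\bar p)\,dt+\int_{\Sigma_{\bar T}}\bar p\,\bar g'_y\zeta=\langle\mu,\zeta\rangle \tag{11}$$

for all $\zeta\in C^1(\overline Q_{\bar T})$ with $\zeta(0)=0$. Equation (7) means that

$$\bar q(t)=\bar q(\bar T)-d\bar q(]t,\bar T])\quad(t>0),\qquad \bar q(0)=\bar q(\bar T)-d\bar q([0,\bar T]). \tag{12}$$

**Remark 2.2 (the two signs).** In [17, Theorem 2.1], (9) reads $\mathcal H-\bar q=0$, although formula (49) of that paper has our sign. Also, (7) appears there with $+\bar\Phi_t'^*\bar\lambda$. Both signs have to be changed.

To see this, take $|\Omega|=1$, $f=g=G=0$, $F=-1$, $y_0=0$, $K_V=\{0\}$ and $\mathcal C=\{z\le0\}$. In both cases below, $\bar T=1$, $\bar p=0$ and $\mathcal H=-\bar\nu$.

- Let $\Phi=-1$ and $L=t^2/2$. Then $\bar\lambda=0$ and $\bar q=\bar\nu>0$, so $\mathcal H-\bar q\neq0$.
- Let $\Phi=t-1$ and $L=0$. Then $\bar\lambda\ge0$ is carried by $\{t=1\}$. A plus sign in (7) would give $\bar q=-\|\bar\lambda\|$ on $]0,1[$, and (9) would force $(\bar\nu,\bar\lambda)=0$.

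## 3 Linear equations. State equation

Fix $T>0$ and write $Q=Q_T$, $\Sigma=\Sigma_T$. Let $m$ be the measure on $\overline Q$ obtained by adding $dxdt$ on $Q$ and $dsdt$ on $\Sigma$. A function defined $m$-a.e. is thus a pair of functions, one on $Q$ and one on $\Sigma$. With this convention, put

$$b=(f,g),\qquad \ell=(F,G),\qquad X=L^q(Q)\times L^\sigma(\Sigma),\qquad Z=C(\overline Q).$$

The dual of $X$ is $X'=L^{q'}(Q)\times L^{\sigma'}(\Sigma)$. We omit the space variable in $b$, $\ell$ and $L$.

### 3.1 The Green function

Let $S(t)$ be the semigroup on $L^2(\Omega)$ associated with the form $a$ on $H^1(\Omega)$. We use the following classical facts, valid under (A1) [8, 10].

*The operator $S(t)$ has a symmetric kernel $k(t,x,\xi)$. The functions $k$, $\nabla_xk$ and $\partial_tk$ are continuous on $]0,\infty[\times\overline\Omega\times\overline\Omega$. For $\zeta\in C(\overline\Omega)$, $S(t)\zeta\to\zeta$ uniformly as $t\to0$. On bounded time intervals,*

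$$|k|+t^{1/2}|\nabla_xk|+t\,|\partial_tk|\le Ct^{-N/2}e^{-c|x-\xi|^2/t}. \tag{13}$$

For the bound on $k$ see also [4, Theorem 3.21]. The other two bounds follow from it by rescaling the local Schauder estimates of [12, Chapter IV]. The semigroup law and the equation for $k$ read, for $\zeta\in H^1(\Omega)$,

$$
\begin{aligned}
k(t+\tau,x,\xi)&=\int_\Omega k(t,x,\eta)k(\tau,\eta,\xi)\,d\eta,\\
\int_\Omega\partial_tk(t,x,\eta)\zeta(\eta)\,d\eta&=-a(\zeta,k(t,x,\cdot)).
\end{aligned}\tag{14}
$$

For $P=(x,t)$ and $P'=(\xi,\tau)$ in $\overline Q$, let $D=D(P,P')=|x-\xi|+|t-\tau|^{1/2}$. By (13), at the point $(t-\tau,x,\xi)$ with $\tau<t$,

$$|k|\le CD^{-N},\qquad|\nabla_xk|\le CD^{-N-1},\qquad|\partial_tk|\le CD^{-N-2}. \tag{15}$$

A $D$-ball of radius $R$ meets $Q$ in measure $O(R^{N+2})$ and $\Sigma$ in measure $O(R^{N+1})$. Summing over dyadic shells gives

$$\sup_P\int_QD^{-\alpha}\,dm<\infty\ \ (\alpha<N+2),\qquad\sup_P\int_\Sigma D^{-\alpha}\,dm<\infty\ \ (\alpha<N+1). \tag{16}$$

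The conditions on $q$ and $\sigma$ say exactly that $Nq'<N+2$ and $N\sigma'<N+1$. Hence, for some $\epsilon\in]0,1[$,

$$\sup_P\|D(P,\cdot)^{-N-\epsilon}\|_{X'}<\infty. \tag{17}$$

### 3.2 Duhamel's operator and the change of time

Let $\Theta$ be the space of functions $\theta\in C^1([0,T])$ that vanish near $0$. Given $\theta\in\Theta$, choose $\rho_0>0$ with $\rho_0\|\theta'\|_\infty\le1/2$. For $|\rho|\le\rho_0$, set $\varphi_\rho(t)=t+\rho\theta(t)$ and

$$k_\rho(P,P')=\begin{cases}k(\varphi_\rho(t)-\varphi_\rho(\tau),x,\xi)&\text{if }\tau<t,\\0&\text{if }\tau\ge t,\end{cases}\qquad \mathcal K_\rho\psi(P)=\int k_\rho(P,\cdot)\,\psi\,dm .$$

The operator $\mathcal K=\mathcal K_0$ does not depend on $\theta$.

**Proposition 3.1.** *(i) Each $\mathcal K_\rho$ is compact from $X$ into $Z$. The map $\rho\mapsto\mathcal K_\rho$ is $C^1$ in operator norm, and its derivative at $0$ has the kernel (3) for $\tau<t$.*

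*(ii) For every $c\in X$, the map $z\mapsto z+\mathcal K(cz)$ is an isomorphism of $Z$.*

*Proof.* (i) The ratio of $\varphi_\rho(t)-\varphi_\rho(\tau)$ to $t-\tau$ lies in $[1/2,3/2]$, and $|\theta(t)-\theta(\tau)|\le CD^2$. So (15) gives

$$|k_\rho|+|\partial_\rho k_\rho|\le CD^{-N}.$$

By (17), $k_\rho(P,\cdot)$ and $\partial_\rho k_\rho(P,\cdot)$ are therefore bounded in $L^{\gamma q'}(Q)\times L^{\gamma\sigma'}(\Sigma)$, where $\gamma=1+\epsilon/N>1$. Both kernels are continuous in $(\rho,P)$ wherever $t\ne\tau$. By Vitali's theorem they define continuous maps from the compact set $[-\rho_0,\rho_0]\times\overline Q$ into $X'$. These maps are uniformly continuous. Compactness now follows from the Arzelà–Ascoli theorem, and the $C^1$ property from $k_{\rho_2}-k_{\rho_1}=\int_{\rho_1}^{\rho_2}\partial_\rho k_\rho\,d\rho$.

(ii) Give $Z$ the equivalent norm $\max e^{-\kappa t}|z(x,t)|$. The norm of $z\mapsto\mathcal K(cz)$ is then at most

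$$\|c\|_X\sup_P\|e^{-\kappa(t-\tau)}k_0(P,\cdot)\|_{X'}.$$

Since $\gamma>1$, Hölder's inequality shows that this tends to $0$ as $\kappa\to\infty$. For large $\kappa$ the Neumann series gives the inverse. □

Let $\psi\in X\subset L^2(m)$. By the standard variational theory, the problem

$$\partial_ty+Ay=\psi|_Q,\qquad \partial y/\partial n_A=\psi|_\Sigma,\qquad y(0)=y_0$$

has a unique weak solution in $W(0,T)$. This solution is $S(\cdot)y_0+\mathcal K\psi$, because the two functions have the same coefficients in an eigenbasis of $a$. By (A2), $b(t,y,v)\in X$ whenever $y\in Z$ and $v\in L^\sigma(\Sigma)$. Thus, for any horizon $T$, a function $y\in Z$ solves (1) if and only if

$$y=S(\cdot)y_0-\mathcal K\,b(t,y,v). \tag{18}$$

**Proposition 3.2.** *There is $l>N+2$ such that $\mathcal K\psi\in L^l(0,T;W^{1,l}(\Omega))$ for every $\psi\in X$.*

*Proof.* Replacing $q,\sigma$ by their minima with $N+2$ preserves (A1) and enlarges $X$. So assume $q,\sigma\le N+2$, and take $\epsilon$ from (17). By linearity, assume that $\psi$ is carried by $Q$ or by $\Sigma$, and let $e=q$ or $e=\sigma$ accordingly. Write $D^{-N-1}=D^{-N-\epsilon}D^{-(1-\epsilon)}$. By (15), (17) and Hölder's inequality,

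$$\Big(\int|\nabla_xk_0(P,\cdot)|\,|\psi|\,dm\Big)^e\le C\int D(P,\cdot)^{-(1-\epsilon)e}|\psi|^e\,dm .$$

Choose $l>N+2$ with $(1-\epsilon)l<N+2$. By (16), $D(\cdot,P')^{-(1-\epsilon)e}$ is bounded in $L^{l/e}(Q)$, uniformly in $P'$. By Minkowski's inequality, the right-hand side belongs to $L^{l/e}(Q)$. Hence $\int\nabla_xk_0\,\psi\,dm$ belongs to $L^l(Q)$. By Fubini's theorem, it is the weak gradient of $\mathcal K\psi$. □

Since $\nabla S(t)y_0$ is bounded for $t$ away from $0$, it follows that

$$S(\cdot)y_0+\mathcal K\psi\in L^l(t_0,T;W^{1,l}(\Omega))\qquad\text{for all }t_0>0,\ \psi\in X. \tag{19}$$

## 4 Adjoint state

For $\omega\in\mathcal M(\overline Q)$, define

$$p=\int_{\overline Q}k_0(P,\cdot)\,d\omega(P). \tag{20}$$

**Proposition 4.1.** *The function $p$ belongs to $L^{\delta'}(0,T;W^{1,d'}(\Omega))$ for all $(\delta,d)$ as in (6). Together with its trace on $\Sigma$, it defines an element of $X'$. Moreover,*

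$$\langle\omega,\mathcal K\psi\rangle=\int p\,\psi\,dm\qquad(\psi\in X), \tag{21}$$

$$\langle\omega,\zeta\rangle=\int_Qp\,\partial_t\zeta+\int_0^Ta(\zeta,p)\,dt\qquad(\zeta\in C^1(\overline Q),\ \zeta(0)=0). \tag{22}$$

*Proof.* By (13) and the symmetry of $k$,

$$\|k(t,x,\cdot)\|_{W^{1,d'}(\Omega)}\le Ct^{-\frac12-\frac N{2d}}.$$

The right-hand side is in $L^{\delta'}(0,T)$ exactly when $\frac N{2d}+\frac1\delta<\frac12$. Thus the measurable map $P\mapsto k_0(P,\cdot)$ is bounded in the separable spaces $L^{\delta'}(0,T;W^{1,d'}(\Omega))$ and $X'$, and (20) is a Bochner integral in each of them. Bounded linear maps, in particular the trace, commute with this integral. This proves the first two assertions and (21).

By (14), for $\tau<t$,

$$\frac d{d\tau}\int_\Omega k(t-\tau,x,\cdot)\,\zeta(\tau)=\int_\Omega k(t-\tau,x,\cdot)\,\partial_\tau\zeta(\tau)+a\big(\zeta(\tau),k(t-\tau,x,\cdot)\big).$$

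Integration over $]0,t[$ gives (22) when $\omega$ is the Dirac mass at $(x,t)$. Integration with respect to $\omega$ gives the general case. □

The next formula produces the term $a(y,p)$ of the Hamiltonian.

**Proposition 4.2.** *Let $\psi\in X$, $y=S(\cdot)y_0+\mathcal K\psi$ and $\theta\in\Theta$. The map $\rho\mapsto S(\varphi_\rho(\cdot))y_0+\mathcal K_\rho\psi$ is $C^1$ with values in $Z$. Its derivative $y_\theta$ at $\rho=0$ is linear in $\theta$, and*

$$\langle\omega,y_\theta\rangle=-\int_0^T\theta'(t)\,a(y(t),p(t))\,dt. \tag{23}$$

*Proof.* The term $S(\varphi_\rho(t))y_0$ depends on $\rho$ only for $t$ away from $0$, where $\partial_tk$ is continuous. Together with Proposition 3.1, this gives the $C^1$ property and

$$y_\theta(x,t)=\theta(t)\int_\Omega\partial_tk(t,x,\xi)y_0(\xi)\,d\xi+\int_{\{\tau<t\}}(\theta(t)-\theta(\tau))\,\partial_tk(t-\tau,x,\xi)\,\psi\,dm .$$

Write $\theta(t)$ and $\theta(t)-\theta(\tau)$ as integrals of $\theta'$. Since $(t-\tau)|\partial_tk|\le CD^{-N}$, Fubini's theorem applies:

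$$y_\theta(x,t)=\int_0^t\theta'(r)\Big[\int_\Omega\partial_tk(t,x,\xi)y_0(\xi)\,d\xi+\int_{\{\tau<r\}}\partial_tk(t-\tau,x,\xi)\,\psi\,dm\Big]dr .$$

For $0\le\tau<r<t$, the semigroup law gives

$$\partial_tk(t-\tau,x,\xi)=\int_\Omega\partial_tk(t-r,x,\eta)\,k(r-\tau,\eta,\xi)\,d\eta,$$

and the first factor is bounded for fixed $r$ and $t$. So the bracket equals $\int_\Omega\partial_tk(t-r,x,\eta)\,y(\eta,r)\,d\eta$. By (14) and (19),

$$y_\theta(x,t)=-\int_0^t\theta'(r)\,a\big(y(r),k(t-r,x,\cdot)\big)\,dr .$$

This is (23) for a Dirac mass. By (19), $\theta'\nabla y\in L^l(Q)$, so the right-hand side of (23) is a bounded linear functional of $p\in L^{l'}(0,T;W^{1,l'}(\Omega))$. Since $l>N+2$, the pair $\delta=d=l$ is allowed in Proposition 4.1. The functional therefore commutes with the integral (20), which proves (23). □

## 5 Variations of the optimal solution

From now on $T=\bar T$ and $\bar J=J(\bar y,\bar v,\bar T)$. Let $W_{ad}$ be the set of restrictions to $\Sigma$ of elements of $V_{ad}$. The function $y_\theta$ is that of Proposition 4.2 for $\psi=-\bar b$; by (18), the corresponding $y$ is $\bar y$.

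### 5.1 The problem on a fixed interval

Fix $\theta\in\Theta$. For $z\in Z$, $w\in L^\sigma(\Sigma)$ and $|\rho|<\rho_0$, define

$$
\begin{aligned}
E(z,w,\rho)&=z-S(\varphi_\rho(\cdot))y_0+\mathcal K_\rho\big[\varphi'_\rho\,b(\varphi_\rho,z,w)\big]\in Z,\\
\tilde J(z,w,\rho)&=\int\varphi'_\rho\,\ell(\varphi_\rho,z,w)\,dm+\int_\Omega L(\varphi_\rho(T),z(T))\,dx,\\
\Psi(z,\rho)&=\Phi(\varphi_\rho(\cdot),z(\cdot))\in Z .
\end{aligned}
$$

Suppose that $w\in W_{ad}$ and $E(z,w,\rho)=0$. On $[0,\varphi_\rho(T)]$ put $y=z\circ\varphi_\rho^{-1}$ and $v=w\circ\varphi_\rho^{-1}$, and continue $v$ by $\bar v$ afterwards. Then $v\in V_{ad}$, because $K_V$ does not depend on time. Substitution in the time integrals shows that $y$ satisfies (18) with horizon $\varphi_\rho(T)$, and that its cost is $\tilde J(z,w,\rho)$. By optimality,

$$w\in W_{ad},\quad E(z,w,\rho)=0,\quad\Psi(z,\rho)\in\widetilde{\mathcal C}\quad\Longrightarrow\quad\tilde J(z,w,\rho)\ge\bar J. \tag{24}$$

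By (A2) and dominated convergence, the functions $b,b'_t,b'_y$ evaluated at $(\varphi_\rho,z,w)$ depend continuously on $(z,w,\rho)$ in the norm of $X$. The same holds for $\ell$, $L$ and their derivatives in $L^1$. We combine this with the mean value formula, (A4), and Propositions 3.1 and 4.2. It follows that *$E$, $\tilde J$ and $\Psi$ are Fréchet differentiable in $(z,\rho)$, and that they and these derivatives are continuous in $(z,w,\rho)$.*

At $(\bar y,\bar v,0)$ we have $E=0$ and

$$E'_zh=Mh:=h+\mathcal K(\bar b'_yh),\qquad E'_\rho=-y_\theta+\mathcal K(\theta'\bar b+\theta\bar b'_t).$$

By Proposition 3.1(ii), $M$ is an isomorphism of $Z$.

### 5.2 First order expansions

For $v\in W_{ad}$, put $\Delta_vb=b(t,\bar y,v)-\bar b$ and $\Delta_v\ell=\ell(t,\bar y,v)-\bar\ell$. Both vanish on $Q$. Let $\mathcal V\subset X\times L^1(m)$ be the convex hull of the pairs $(\Delta_vb,\Delta_v\ell)$; it contains $0$.

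For $\theta\in\Theta$ and $(\Delta b,\Delta\ell)\in\mathcal V$, define $h\in Z$, $\dot J\in\mathbb R$ and $\dot\Psi\in Z$ by

$$
\begin{aligned}
Mh&=y_\theta-\mathcal K(\theta'\bar b+\theta\bar b'_t+\Delta b),\\
\dot J&=\int(\bar\ell'_yh+\theta'\bar\ell+\theta\bar\ell'_t+\Delta\ell)\,dm+\int_\Omega\big(\bar L'_yh(T)+\theta(T)\bar L'_t\big)dx,\\
\dot\Psi&=\bar\Phi'_yh+\theta\bar\Phi'_t .
\end{aligned}\tag{25}
$$

These three quantities are linear in $(\theta,\Delta b,\Delta\ell)$.

**Proposition 5.1.** *For small $\rho>0$ there are $w_\rho\in W_{ad}$ and $z_\rho\in Z$ such that $E(z_\rho,w_\rho,\rho)=0$ and*

$$\tilde J(z_\rho,w_\rho,\rho)=\bar J+\rho\dot J+o(\rho),\qquad\Psi(z_\rho,\rho)=\bar\Phi+\rho\dot\Psi+o(\rho)\ \text{ in }Z.$$

*Proof.* Write $(\Delta b,\Delta\ell)$ as a finite convex combination $\sum_i\alpha_i(\Delta_{v_i}b,\Delta_{v_i}\ell)$, and fix $\rho\in]0,1[$. Cut $[0,T]$ into $n$ equal intervals. In each of them, use the controls $v_i$ on disjoint subintervals of relative lengths $\rho\alpha_i$, and use $\bar v$ on the rest. This defines $w^n\in W_{ad}$.

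As $n\to\infty$, the indicator of the times assigned to $v_i$ tends to $\rho\alpha_i$ weakly-star in $L^\infty(0,T)$. So $\Delta_{w^n}b\to\rho\Delta b$ weakly in $X$, and $\int\Delta_{w^n}\ell\,dm\to\rho\int\Delta\ell\,dm$. Now $E(\bar y,w^n,0)=\mathcal K\Delta_{w^n}b$, and $\mathcal K$ is compact. We can therefore take $w_\rho=w^n$ with $n$ so large that

$$\|E(\bar y,w_\rho,0)-\rho\mathcal K\Delta b\|_Z+\Big|\tilde J(\bar y,w_\rho,0)-\bar J-\rho\int\Delta\ell\,dm\Big|\le\rho^2. \tag{26}$$

The difference $w_\rho-\bar v$ is bounded by $\sum_i|v_i-\bar v|$ and vanishes outside a set of measure $\rho\,m(\Sigma)$. Hence $w_\rho\to\bar v$ in $L^\sigma(\Sigma)$ as $\rho\to0$.

Apply the implicit function theorem with $(w,\rho)$ as parameter. It requires only the continuity of $E$ and $E'_z$ and the invertibility of $M$. It gives $z_\rho\to\bar y$ with $E(z_\rho,w_\rho,\rho)=0$.

Keep $w_\rho$ fixed and apply the mean value formula to $E$ between $(\bar y,0)$ and $(z_\rho,\rho)$. By (25), (26) and the joint continuity of the derivatives,

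$$M(z_\rho-\bar y-\rho h)=o(\|z_\rho-\bar y\|_Z+\rho).$$

Thus $\|z_\rho-\bar y\|_Z=O(\rho)$, and then $z_\rho=\bar y+\rho h+o(\rho)$. The same mean value formula for $\tilde J$ and $\Psi$, together with (26), gives the two expansions. □

## 6 Proof of Theorem 2.1

**Step 1. Separation.** The points $(\dot J,\bar\Phi+\dot\Psi)$ given by (25) form a convex subset of $\mathbb R\times Z$ containing $(0,\bar\Phi)$. The open convex set $]-\infty,0[\times\operatorname{int}\widetilde{\mathcal C}$ is nonempty by (A4).

These two sets are disjoint. Indeed, suppose that $\dot J<0$ and $\bar\Phi+\dot\Psi\in\operatorname{int}\widetilde{\mathcal C}$. For small $\rho>0$, Proposition 5.1 gives $\tilde J(z_\rho,w_\rho,\rho)<\bar J$ and

$$\Psi(z_\rho,\rho)=(1-\rho)\bar\Phi+\rho\big(\bar\Phi+\dot\Psi+o(1)\big)\in\widetilde{\mathcal C},$$

which contradicts (24).

By the Hahn–Banach theorem, and because $\widetilde{\mathcal C}$ is the closure of its interior, there is a nonzero pair $(\bar\nu,\bar\lambda)\in\mathbb R\times\mathcal M(\overline Q)$ such that

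$$\bar\nu\dot J+\langle\bar\lambda,\bar\Phi+\dot\Psi\rangle\ge\bar\nu r+\langle\bar\lambda,z\rangle\qquad(r\le0,\ z\in\widetilde{\mathcal C})$$

for every variation. The zero variation gives $\bar\nu\ge0$ and (4). The choice $r=0$, $z=\bar\Phi$ gives

$$\bar\nu\dot J+\langle\bar\lambda,\dot\Psi\rangle\ge0. \tag{27}$$

**Step 2. The adjoint equations.** Let $\mu$ be the measure (10). Put $\omega=(M^{-1})^*\mu\in\mathcal M(\overline Q)$, and define $\bar p$ by (20). Proposition 4.1 gives (6) and $\bar p\in X'$. In particular, $\bar p\bar b$, $\bar p\bar b'_t$ and $\bar p\bar b'_y$ are $m$-integrable. By (21),

$$\langle\mu,\zeta\rangle=\langle\omega,M\zeta\rangle=\langle\omega,\zeta\rangle+\int\bar p\,\bar b'_y\zeta\,dm\qquad(\zeta\in Z).$$

Together with (22), this is (11). So (5) holds.

The right-hand side of (7) is a finite measure, and (12) defines its solution $\bar q\in BV([0,T])$. By (19), and by (6) with $\delta=d=l$, the function

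$$\bar{\mathcal H}(t)=\mathcal H(t,\bar y(t),\bar v(t),\bar p(t),\bar\nu)$$

is given a.e. by absolutely convergent integrals, and is integrable on $]t_0,T[$ for every $t_0>0$.

**Step 3. The variational inequality.** The terms of (27) that contain $h$ add up to $\langle\mu,h\rangle$. By (25), (21) and (23),

$$\langle\mu,h\rangle=\langle\omega,Mh\rangle=-\int_0^T\theta'\,a(\bar y,\bar p)\,dt-\int\bar p\,(\theta'\bar b+\theta\bar b'_t+\Delta b)\,dm .$$

Insert this in (27). The terms containing $\theta'$ add up to $\int_0^T\theta'\bar{\mathcal H}\,dt$. Those containing $\theta$ add up to

$$\bar\nu\theta(T)\int_\Omega\bar L'_t\,dx+\langle\bar\lambda,\theta\bar\Phi'_t\rangle+\int\theta\,(\bar\nu\bar\ell'_t-\bar p\bar b'_t)\,dm=\theta(T)\bar q(T)-\int_{[0,T]}\theta\,d\bar q=\int_0^T\theta'\bar q\,dt.$$

Here we used (7), then (12), Fubini's theorem and $\theta(0)=0$. Taking $(\Delta b,\Delta\ell)=(\Delta_vb,\Delta_v\ell)$, we obtain

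$$\int_0^T\theta'\,(\bar{\mathcal H}+\bar q)\,dt+\int_\Sigma\big[H(\cdot,\bar y,v,\bar p,\bar\nu)-H(\cdot,\bar y,\bar v,\bar p,\bar\nu)\big]\,dsdt\ \ge\ 0 \tag{28}$$

for all $\theta\in\Theta$ and $v\in W_{ad}$.

**Step 4. The pointwise conditions.** Take $v=\bar v$ in (28). Every continuous function with compact support in $]0,T[$ is the derivative of some $\theta\in\Theta$, and $\theta$ may be replaced by $-\theta$. This proves (9).

Now take $\theta=0$. By Castaing's theorem [3, Chapter III], (A3) provides measurable functions $\kappa_i:\Gamma\to\mathbb R$ such that $\{\kappa_i(s)\}_{i\ge1}$ is a dense subset of $K_V(s)$ for a.e. $s$. For $i,n\ge1$, let

$$B_{i,n}=\{(s,t)\in\Sigma\mid|\kappa_i(s)|\le n,\ \ H(s,t,\bar y,\kappa_i(s),\bar p,\bar\nu)<H(s,t,\bar y,\bar v,\bar p,\bar\nu)\}.$$

The control equal to $\kappa_i$ on $B_{i,n}$ and to $\bar v$ elsewhere belongs to $W_{ad}$. By (28), each $B_{i,n}$ is a null set, and so is their union. Since $H$ is continuous in $v$, (8) follows. □
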